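# Optimal Black-box Gradient Estimation with a Heavy-tailed Transfer Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A black-box adversary with a surrogate model knows part of the target gradient and must learn the rest, the *transfer error*, from queries. When this error is isotropic, prior-guided random gradient-free methods recover a fraction of order $q/D$ of its energy from $q$ queries in dimension $D$. We ask for which errors this rate is optimal. For errors with independent coordinates, under smoothness and moment conditions, we determine up to constant factors the performance of the best adaptive, nonlinear estimator. For identically distributed coordinates and $\ell_2$ attacks, the rate $q/D$ is optimal if and only if the tails are $O(t^{-4})$. With tail index $2<a<4$, the optimum is $(q/D)^{a/2-1}$, and a bisection method attains it. For $\ell_p$ attacks with $p\ge2$, the critical index is $2p/(p-1)$, so heavy tails do not help under the $\ell_\infty$ norm. We also determine the non-adaptive optimum, and we find the exact asymptotic constant for a Gaussian error with rare spikes.

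## 1 Introduction

Score-based black-box attacks replace the gradient of the target model by an estimate built from loss queries. The budget is very small compared with the dimension: Cheng et al. [1] use $q=50$ queries per estimate with $D\approx270{,}000$. Their prior-guided random gradient-free (P-RGF) method compensates with the gradient of a surrogate model. They pose gradient estimation as the minimization of a scale-invariant loss over *all* estimators, and they solve this problem within one-parameter families.

Once the surrogate has been used, the queries serve to learn what it got wrong. If this transfer error is isotropic, P-RGF and its refinements [2, 3, 4] recover at best a fraction of order $q/D$ of it. The usual reason for looking no further is the near-optimality of least squares for random queries [5]. That argument does not cover an adversary who knows that the surrogate is badly wrong on a few coordinates, without knowing which ones. We therefore ask:

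*For which transfer errors is $q/D$ the best rate over all estimators, and what replaces it for the others?*

We answer this question for errors with independent coordinates, which may have different scales and laws. The answer is a pricing rule. Spending a share $\delta$ of one query on a coordinate buys a weak linear signal. It also buys the exact value of the coordinate whenever that value exceeds $\delta^{-1/2}$ standard deviations. A **prior-guided bisection** method achieves this rule up to constants, and our main result is that no adaptive procedure does better.

The rule gives a necessary and sufficient tail condition for the optimality of the random gradient-free rate. A second rule, with a logarithmically higher price, describes non-adaptive queries. In a spike model we also obtain the exact constant.

## 2 Background

This section fixes the query model and discusses the closest earlier work.

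### 2.1 Adversarial setup

An attack increases a loss $f$ by steps that are small in the $\ell_p$ norm. We take $2\le p\le\infty$ and write $k=p/(p-1)\in[1,2]$ for the dual exponent. Let $g=\nabla f(x)\in\mathbb R^D$. As in [1, 4], we work in the limit of small finite differences, so a query along $u$ returns $u^\top g$.

A procedure may be randomized. It is *adaptive* if its queries may depend on earlier answers. Its transcript $\mathcal F$ consists of its random seed and all answers.

### 2.2 Prior-guided gradient estimation

The random gradient-free (RGF) estimator averages $(u^\top g)u$ over random directions $u$. P-RGF tilts these directions towards the transfer gradient $v$, or averages the RGF estimate with $v$ [1, 2]. If $v$ has cosine similarity $\alpha$ with $g$, projecting $g$ onto $v$ and $q$ further random directions gives expected squared cosine $\alpha^2+(1-\alpha^2)q/(D-1)$ [3, 4]. Recent work also uses such hints for variance reduction [6]. These guarantees do not use the tails of the error.

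### 2.3 Sparse recovery and adaptive sensing

The closest result is due to Gribonval, Cevher and Davies [7]. They consider i.i.d. signals and Gaussian measurement matrices. They show that, when the fourth moment is finite, least squares beats an oracle sparse decoder at small sampling rates. The role of the fourth moment is thus their observation. Their result compares particular decoders for one non-adaptive design, whereas ours covers every adaptive design and every decoder.

Large coordinates can be found by hashing [8] or by adaptive search [9, 10], and sparse recovery has been used for gradient estimation [11, 12]. Our algorithms are variants of these ideas, and the main new content is the matching converse. The lower bounds of [13] for exact adaptive measurements concern worst-case sparse recovery, and do not give the value of a specified prior.

From [14] we borrow the idea of dividing an information budget among coordinates. That work treats sparse signals with fresh measurement noise. We also use two tools of sequential analysis: Brownian embedding [15], and sequential likelihood-ratio tests, which [16] applies to noisy sampling of individual coordinates.

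## 3 Methodology

We first state the estimation problem. We then give its solution and the method that attains it, and finally treat non-adaptive queries.

### 3.1 Gradient estimation framework

We model the adversary's knowledge by
$$g_i=\bar g_i+w_iX_i,\qquad i=1,\dots,D.$$
The mean $\bar g$ is the suitably scaled transfer gradient. The $X_i$ are independent with mean $0$ and variance $1$. The adversary knows $\bar g$, the scales $w_i>0$ and the laws of the $X_i$. Linear queries to $g$ are therefore equivalent to linear queries to $X$.

Put $m_i=\mathbb E[X_i\mid\mathcal F]$. The *value of $q$ queries* is
$$V(q)=\sup\ \sum_i w_i^k\,\mathbb E|m_i|^k,$$
where the supremum is over all adaptive procedures with at most $q$ queries. We define $V^{\rm na}(q)$ in the same way for non-adaptive procedures. Throughout, $1\le q\le D$.

For $k=2$, this is the problem of [1] with the expectation also taken over $g$. The loss $L(\hat g)=\min_{b\ge0}\mathbb E\|g-b\hat g\|_2^2$ is minimized by the posterior mean. Hence, with $\alpha^2=\|\bar g\|_2^2/\mathbb E\|g\|_2^2$,
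$$1-\frac{\inf_{\hat g}L(\hat g)}{\mathbb E\|g\|_2^2}=\alpha^2+(1-\alpha^2)\frac{V(q)}{\sum_iw_i^2}.\tag{1}$$

For general $p$, consider steps $\Delta$ determined by $\mathcal F$ with $\mathbb E\|\Delta\|_p^p\le1$, or with $\|\Delta\|_\infty\le1$ if $p=\infty$. By duality, the largest expected gain $\mathbb E[g^\top\Delta]$ is $(\mathbb E\|\mathbb E[g\mid\mathcal F]\|_k^k)^{1/k}$. Its supremum over procedures is within a factor $3$ of $\|\bar g\|_k+V(q)^{1/k}$.

We use two assumptions.

**(A) Smoothness.** We can write $X_i=S_i+\sqrt{W_i}\,Z_i$, where $Z_i$ is standard normal and independent of $(S_i,W_i)$, the triples are independent over $i$, and $\mathbb E[1/W_i\mid X_i]\le K$.

**(B) Moments.** For some $\eta\in(0,1]$, we have $\mathbb E|X_i|^{2+\eta}\le M$ for all $i$.

Assumption (A) holds for every law with an additive Gaussian component. It also holds for the standardized Student law with $a>2$ degrees of freedom, where $\mathbb E[1/W\mid X]=(a+1)/(a-2+X^2)$. Some smoothness is necessary, since one generic exact query reveals any finitely supported vector.

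Below, the constants $c,C>0$ and those implicit in $\asymp$ depend only on $K,\eta,M$ unless stated otherwise. We write $\mathbb E[\,\cdot\,;E]$ for an expectation restricted to the event $E$.

### 3.2 Prior-guided bisection method

For a share $\delta\in[0,1]$, define
$$\psi_i(\delta)=\delta^{k/2}+\mathbb E\big[|X_i|^k;\ \delta X_i^2\ge1\big].$$
The best allocation of a budget $q$ has value
$$\Phi(q)=\sup\Big\{\sum_iw_i^k\psi_i(\delta_i):\ \delta_i\in[0,1],\ \sum_i\delta_i\le q\Big\}.$$

**Theorem 1.** (Proof in Appendix A.3) *Under (A), $V(q)\le C\Phi(q)$, with $C$ depending only on $K$. Under (A) and (B), if $q\ge C\log(2D)$, then*
$$V(q)\asymp\Phi(q).$$

Algorithm 1 attains this order. It represents each coordinate by an interval whose length is roughly proportional to its share, and it splits only the intervals that give large answers.

> **Algorithm 1: Prior-guided bisection**
>
> **Input:** shares $\delta_i$; threshold $\gamma\ge1$; budget $q$.
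>
> 1. Let $d_i$ be the least number in $\{1,\frac12,\frac14,\dots\}$ with $d_i\ge\min\{1,4\gamma^2\delta_i+1/D\}$.
> 2. Place intervals $I_i$ of lengths $d_i$ consecutively from $0$, longest first. Each $I_i$ is then dyadic.
> 3. Call a dyadic interval $I$ of length at most $1$ a *block* if it contains some $I_i$. Set $Y_I=\sum_{I_i\subseteq I}\sqrt{d_i}X_i$.
> 4. Query $Y_I$ for every block of length $1$.
> 5. While budget remains, take an unsplit block $I\notin\{I_1,\dots,I_D\}$ whose sum is known and satisfies $|Y_I|\ge\gamma$. Query its left half, and obtain its right half by subtraction.
> 6. Call $X_i$ *revealed* if $Y_{I_i}$ has become known.
>
> **Output:** the revealed values and the answers of step 4.

**Proposition 1.** (Proof in Appendix A.3) *Assume (B), and let $\varepsilon\in(0,1)$ and $\gamma=2/\sqrt\varepsilon$. There is $C_\varepsilon=C(\varepsilon,\eta,M)$ such that, if $q\ge C_\varepsilon(\sum_i\delta_i+\log 2D)$, then for every $i$,*
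$$\mathbb P(X_i\text{ is revealed}\mid X_i)\ge1-\varepsilon\ \text{ on }\{\delta_iX_i^2\ge1\},\qquad \mathbb E|m_i|\ge c\sqrt{\delta_i}.$$

**Remark.** For $k=2$, no posterior computation is needed. Let $I$ be the unit block containing $I_i$. The estimate $\sqrt{d_i}Y_I$ reduces the squared error of $X_i$ by at least $d_i$. The estimate $X_i\mathbf 1\{\text{revealed}\}$ reduces it by $\mathbb E[X_i^2;\text{revealed}]$. By convexity, their average gains at least half the sum of these amounts.

The converse has two steps. First, as seen by one coordinate, any adaptive procedure can be simulated by watching a Brownian motion with drift $X_i$ until a stopping time. These times, capped at $1$, have expected total $O(q)$. Second, the running maximum of this path controls what is learned about values of every magnitude at once. This avoids the logarithmic loss that comes from treating each magnitude separately, and it is what makes the tail criterion in Section 4 exact.

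### 3.3 Non-adaptive queries

Define $\Phi^{\rm na}$ in the same way as $\Phi$, using $\psi^{\rm na}_i(0)=0$ and
$$\psi_i^{\rm na}(\delta)=\delta^{k/2}+\mathbb E\big[|X_i|^k;\ \delta X_i^2\ge\log(e/\delta)\big].$$

**Theorem 2.** (Proof in Appendix A.4) *Under (A) and (B), if $q\ge C\log(2D)$, then*
$$V^{\rm na}(q)\asymp\Phi^{\rm na}(q),\qquad V(q)\le C\log(eD/q)\,V^{\rm na}(q).$$

The non-adaptive optimum is attained by independent Gaussian queries with a diagonal covariance. Among non-adaptive methods, RGF-type queries therefore suffice, provided that the decoder is nonlinear.

## 4 Results for specific priors

We now evaluate the optimum in two settings.

### 4.1 Identically distributed errors

Let $w_i=1$, and let all $X_i$ have the law of a fixed variable $X$ satisfying (A) and (B). Put $\rho=q/D$ and assume $q\ge C\log(2D)$. Non-adaptive queries with an affine decoder recover at most the fraction $\rho$ of the error energy, because the best affine estimate is the projection onto the span of the queries.

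**Corollary 1.** (Proof in Appendix A.5) *We have*
$$\frac{V(q)}D\asymp\rho^{k/2}+\sup_{1\le T\le\rho^{-1/2}}\rho\,T^2\,\mathbb E\big[|X|^k;|X|\ge T\big].$$
*In particular, $V(q)/D=O(\rho^{k/2})$ uniformly in $q$ and $D$ if and only if*
$$\mathbb P(|X|>t)=O(t^{-2k}).$$

Table 1 lists the resulting orders. Its second row shows that the logarithmic gap in Theorem 2 is attained.

**Table 1.** Optimal orders. Constants may depend on the law of $X$.

| Norm | Order of $\mathbb P(\lvert X\rvert>t)$ | $V^{\rm na}(q)/D$ | $V(q)/D$ |
|---|---|---|---|
| $\ell_2$ | $O(t^{-4})$ | $\rho$ | $\rho$ |
| $\ell_2$ | $t^{-4}\log t$ | $\rho$ | $\rho\log(e/\rho)$ |
| $\ell_2$ | $t^{-a}$, $2<a<4$ | $(\rho/\log(e/\rho))^{a/2-1}$ | $\rho^{a/2-1}$ |
| $\ell_\infty$ | any | $\sqrt\rho$ | $\sqrt\rho$ |

P-RGF skips its random queries and returns the transfer gradient once $\alpha^2$ exceeds about $2q/D$ [1]. By (1), with tail index $a<4$, well-chosen queries remain as valuable as the transfer gradient until $\alpha^2$ reaches the larger order $(q/D)^{a/2-1}$.

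### 4.2 Gaussian errors with rare spikes

For one family of errors we can also identify the constant.

**Theorem 3.** (Proof in Appendix A.6) *Fix $2<a<4$ and $\beta>0$, and let $k=2$. Let $g_i=Z_i+s\chi_i$, where $Z_i\sim N(0,1)$ and $\chi_i\sim\mathrm{Bernoulli}(\pi)$ are all independent and $\pi=s^{-a}$. Let $q=\lfloor\beta D/s^2\rfloor$. As $D\to\infty$ and then $s\to\infty$,*
$$V(q)=\big(1-e^{-\beta/2}+o(1)\big)\,D\pi s^2 .$$

Here $D\pi s^2$ is the expected energy of the spikes. Non-adaptive linear estimation recovers energy of order $q$, which is a vanishing fraction of it.

## 5 Conclusion

For transfer errors with independent coordinates satisfying (A) and (B), we solved the gradient estimation problem over all estimators, up to constant factors. In the identically distributed case, the random gradient-free rate is optimal for $\ell_2$ attacks exactly when the tails are $O(t^{-4})$, and it is always optimal for $\ell_\infty$ attacks. The results concern expected performance at one input, and the constants in Theorems 1 and 2 are not optimized. We have not measured the tails or the dependence of transfer errors in trained networks.

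## A Proofs

### A.1 Two elementary lemmas

**Lemma 1.** *For real $q\ge1$ and $t\ge0$, we have $\Phi(t)\le(1+2t/q)\Phi(q)$. Consequently, random shares $\delta_i\in[0,1]$ with $\sum_i\mathbb E\delta_i\le Cq$ satisfy*
$$\sum_iw_i^k\,\mathbb E\psi_i(\delta_i)\le(1+2C)\Phi(q).$$
*The same statements hold for $\Phi^{\rm na}$ and $\psi_i^{\rm na}$.*

*Proof.* Take shares with total at most $t$. Starting from singletons, merge two groups whenever their combined total is at most $q$. At the end, at most one group has total at most $q/2$, so there are at most $1+2t/q$ groups. Each group is a feasible allocation for $\Phi(q)$. This proves the first claim. For the second, realize the shares on one probability space, take $t=\sum_i\delta_i$, and average. ∎

**Lemma 2.** *Let $X$ be centered, have variance $1$ and satisfy (B). Let $\zeta$ be independent of $X$ with $\mathbb E\zeta^2\le1$, and let $0\le b\le1$. Then $\mathbb E\,|\mathbb E[X\mid bX+\zeta]|\ge cb$.*

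*Proof.* Let $X'$ be an independent copy of $X$, and put $A=(8M)^{1/\eta}$. Then
$$\mathbb E[(X-X')^2;\ |X|,|X'|\le A]\ge2-8\,\mathbb E[X^2;|X|>A]\ge1.$$
Let $\phi$ clip its argument to $[-A-2,A+2]$. Since $\phi$ is nondecreasing and $\mathbb P(|\zeta|\le2)\ge3/4$,
$$\mathbb E[X\phi(bX+\zeta)]=\tfrac12\mathbb E\big[(X-X')\big(\phi(bX+\zeta)-\phi(bX'+\zeta)\big)\big]\ge\tfrac38b.$$
The left side is at most $(A+2)\,\mathbb E|\mathbb E[X\mid bX+\zeta]|$. ∎

### A.2 Reduction to a stopped Brownian motion

A *stopped experiment* for a real variable $X$ consists of a process $Y_t=Xt+B_t$ and a stopping time $\tau\in[0,\infty]$ of the filtration $\mathcal G_t=\sigma(\xi,Y_r:r\le t)$. Here $B$ is a standard Brownian motion, $\xi$ is auxiliary randomness, and $X,B,\xi$ are independent.

**Lemma 3.** *Assume (A). For every $q$-query procedure there are stopped experiments, one for each $X_i$, such that*
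$$\mathbb E|m_i|^k\le\mathbb E\big|\mathbb E[X_i\mid\mathcal G_{\tau_i}]\big|^k,\qquad\sum_i\mathbb E\min\{\tau_i,1\}\le(2+4K)q.$$
*If the procedure is non-adaptive, then $\tau_i$ is a function of $\xi$.*

*Proof.* Fix $i$. Let $\xi$ contain the seed, the pairs $(S_j,W_j)_{j\ne i}$, and a supply of independent normal variables. A prime on a vector denotes deletion of coordinate $i$. On such vectors, use the inner product $\langle x,y\rangle_W=\sum_{j\ne i}W_jx_jy_j$.

*Simulation.* By Gram–Schmidt, subtract from the $n$-th query a combination of the earlier ones, so that the resulting vectors $\tilde u_n$ have pairwise $W$-orthogonal restrictions $\tilde u_n'$. Given $\xi$ and the earlier answers, the $n$-th answer is equivalent to
$$y_n=\tilde u_n^\top X-\tilde u_n'^{\top}S'=b_nX_i+\sum_{j\ne i}\tilde u_{n,j}\sqrt{W_j}Z_j,\qquad b_n=\tilde u_{n,i}.$$
The sums on the right measure the standard normal vector $Z'$ along orthogonal directions, each determined by the past. By rotation invariance, the law of $y_n$ given $\xi$, $X_i$ and the past is $N(b_nX_i,v_n)$, where $v_n=\|\tilde u_n'\|_W^2$.

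Put $\Delta_n=b_n^2/v_n$, with $0/0=0$. We generate the answers successively as follows.

- If $\Delta_n=0$, draw $y_n$ from the auxiliary supply.
- If $0<\Delta_n<\infty$, watch $Y$ for a further time $\Delta_n$, and return its increment multiplied by $v_n/b_n$.
- If $\Delta_n=\infty$, watch $Y$ forever and read $X_i=\lim_{t\to\infty}Y_t/t$. Generate this and all later answers from $X_i$ and the supply.

Each $\Delta_n$ is known before the $n$-th step. By the strong Markov property, the simulation reproduces the joint law of $X_i$, $(S_j,W_j)_{j\neq i}$ and the transcript. The total time $\tau_i=\sum_n\Delta_n$ is a stopping time, and the transcript is $\mathcal G_{\tau_i}$-measurable. Jensen's inequality gives the first claim. For non-adaptive queries, $b_n$ and $v_n$ depend only on $\xi$.

*Budget.* Let $P$ be the Euclidean orthogonal projection onto the span of the queries. Suppose that $P_{ii}\le1/2$, and put $h=(e_i-Pe_i)/(1-P_{ii})$. This vector is orthogonal to all queries and has $h_i=1$. Hence
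$$b_n=-\big\langle\tilde u_n',(h_j/W_j)_{j\ne i}\big\rangle_W,$$
and Bessel's inequality gives $\tau_i\le\sum_{j\ne i}h_j^2/W_j$. If instead $P_{ii}>1/2$, then $1\le2P_{ii}$. In both cases,
$$\min\{\tau_i,1\}\le2P_{ii}+4\sum_{j\ne i}P_{ij}^2/W_j.$$
In the original experiment, summing over $i$ gives at most $2q+4\sum_jP_{jj}/W_j$. The matrix $P$ is a function of $X$ and the seed, so
$$\mathbb E[P_{jj}/W_j]=\mathbb E\big[P_{jj}\,\mathbb E[1/W_j\mid X_j]\big]\le K\,\mathbb EP_{jj}.$$
Since $\operatorname{Tr}P\le q$, the second claim follows. ∎

For a stopped experiment, let $\nu$ be the law of $X$. Let $\mathbb P_\theta$ be the law of $(\xi,Y)$ when the drift is fixed at $\theta$, and let $\mathbb E_\theta$ be its expectation. At a bounded stopping time $t$, the likelihood ratio of $\mathbb P_\theta$ to $\mathbb P_0$ is
$$\Lambda_\theta=\exp(\theta Y_t-\theta^2t/2).$$
The likelihood ratio of the actual law to $\mathbb P_0$ is $\bar\Lambda=\int\Lambda_\theta\,d\nu(\theta)$. If $X$ is centered with variance $1$, Jensen's inequality gives
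$$\bar\Lambda\ge e^{-t/2}.\tag{2}$$

**Lemma 4.** *Consider a stopped experiment for a centered variable $X$ of variance $1$, and define $\psi$ from $X$ as in Section 3.2. Put*
$$R=\max\Big\{\sqrt\tau,\ \sup_{t\le\tau}|Y_t|\Big\},\qquad\delta=\min\{1,R^2\}.$$
*Then, for an absolute constant $C$,*
$$\mathbb E_0\delta\le C\,\mathbb E\min\{\tau,1\},\qquad\mathbb E\big|\mathbb E[X\mid\mathcal G_\tau]\big|^k\le C\,\mathbb E_0\psi(\delta).$$

*Proof.* For $r>0$, let $t_r$ be the minimum of $r^2$ and the first time at which $|Y_t|=r$. The event $\{R\ge r\}$ equals $\{\tau\ge t_r\}$, which belongs to $\mathcal G_{t_r}$. Bounding the likelihood ratio at $t_r$ gives
$$e^{-|\theta|r-\theta^2r^2/2}\,\mathbb P_0(R\ge r)\le\mathbb P_\theta(R\ge r)\le e^{|\theta|r}\,\mathbb P_0(R\ge r).\tag{3}$$

*First claim.* Use the left inequality of (3) for $r\le1$ and $|\theta|\le2$. Since $\mathbb P(|X|\le2)\ge3/4$, integration gives
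$$\mathbb E_0\delta\le\tfrac43e^4\,\mathbb E[\delta;|X|\le2].$$
Put $\tau'=\min\{\tau,1\}$. On $\{|X|\le2\}$,
$$\delta\le\tau'+\sup_{t\le\tau'}Y_t^2\le9\tau'+2\sup_{t\le\tau'}B_t^2.$$
By Doob's inequality, the right side has expectation at most $17\,\mathbb E\tau'$.

*Second claim.* Write $X=X^{(1)}+X^{(2)}+X^{(3)}$, where
$$X^{(1)}=X\mathbf 1\{\delta X^2\ge1\},\quad X^{(2)}=X\mathbf 1\{|X|<1,\ R\ge1\},\quad X^{(3)}=X\mathbf 1\{|X|R<1,\ R<1\}.$$

The right inequality of (3), with $r=1/|\theta|$, gives
$$\mathbb E|X^{(1)}|^k=\int_{|\theta|\ge1}|\theta|^k\,\mathbb P_\theta(R\ge1/|\theta|)\,d\nu\le e\,\mathbb E_0\int|\theta|^k\mathbf 1\{\delta\theta^2\ge1\}\,d\nu.$$
The same inequality, with $r=1$, gives
$$\mathbb E|X^{(2)}|^k\le e\,\mathbb P_0(R\ge1)\le e\,\mathbb E_0\delta^{k/2}.$$

On $\{R<1\}$ we have $\tau<1$. There, Bayes' formula gives
$$\mathbb E[X^{(3)}\mid\mathcal G_\tau]=A/\bar\Lambda,\qquad A=\int_{|\theta|R<1}\theta\Lambda_\theta\,d\nu,$$
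with likelihood ratios taken at time $\tau$. In this integral, $|\log\Lambda_\theta|\le\frac32|\theta|R$ and $\Lambda_\theta\le e$, so $|\Lambda_\theta-1|\le5|\theta|R$. Since $X$ is centered,
$$\Big|\int_{|\theta|R<1}\theta\,d\nu\Big|=\Big|\int_{|\theta|R\ge1}\theta\,d\nu\Big|\le R.$$
Thus $|A|\le6R$. By (2) and $1\le k\le2$,
$$\mathbb E\big|\mathbb E[X^{(3)}\mid\mathcal G_\tau]\big|^k=\mathbb E_0\big[|A|^k\bar\Lambda^{1-k};R<1\big]\le36\sqrt e\;\mathbb E_0\delta^{k/2}.$$
Conditional Jensen for the first two terms and the triangle inequality in $L^k$ complete the proof. ∎

### A.3 Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* The number of unit blocks satisfies
$$N\le1+\sum_id_i\le3+8\gamma^2\sum_i\delta_i.$$
Every block has $\mathbb EY_I^2\le|I|$. The Marcinkiewicz–Zygmund and Minkowski inequalities give
$$\mathbb E|Y_I|^{2+\eta}\le C\,\mathbb E\Big(\sum_{I_j\subseteq I}d_jX_j^2\Big)^{1+\eta/2}\le CM|I|^{1+\eta/2}.$$
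There are at most $2^nN$ blocks of length $2^{-n}$. The expected number of blocks with $|Y_I|\ge\gamma$ is therefore at most $CMN\sum_{n\ge0}2^{-n\eta/2}=:C'N$.

Fix $i$, and let $E_i$ be the event on which both of the following hold.

1. At most $2C'N/\varepsilon$ blocks not containing $I_i$ have $|Y_I|\ge\gamma$.
2. Every block $I\supsetneq I_i$ has $|Y_I-\sqrt{d_i}X_i|\le\gamma$.

This event is independent of $X_i$. The first condition fails with probability at most $\varepsilon/2$, by Markov's inequality. The blocks in the second condition have total length at most $2$, so it fails with probability at most $2/\gamma^2=\varepsilon/2$.

At most $\log_2D$ blocks strictly contain $I_i$. On $E_i$, the algorithm therefore finishes within $N+2C'N/\varepsilon+\log_2D$ queries. This is at most $q$ for a suitable $C_\varepsilon$.

If $d_i=1$, then $X_i$ is revealed in step 4. Otherwise $d_i\ge4\gamma^2\delta_i$, so $\delta_iX_i^2\ge1$ implies $\sqrt{d_i}|X_i|\ge2\gamma$. On $E_i$, every block strictly containing $I_i$ is then split, and $X_i$ is revealed.

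Finally, Lemma 2 applied to the unit block containing $I_i$ gives $\mathbb E|m_i|\ge c\sqrt{d_i}\ge c\sqrt{\delta_i}$. ∎

*Proof of Theorem 1.* Lemmas 3 and 4 provide random shares with $\sum_i\mathbb E\delta_i\le C(2+4K)q$ and $\mathbb E|m_i|^k\le C\,\mathbb E\psi_i(\delta_i)$. Here each $\delta_i$ has its law under the corresponding $\mathbb P_0$. Lemma 1 gives $V(q)\le C\Phi(q)$.

For the reverse inequality, apply Proposition 1 with $\varepsilon=1/2$ to any shares of total at most $q/(2C_{1/2})$. Whenever $X_i$ is revealed, $m_i=X_i$. Also $\mathbb E|m_i|^k\ge(\mathbb E|m_i|)^k$. The two conclusions of the proposition thus give $\mathbb E|m_i|^k\ge c\,\psi_i(\delta_i)$. Hence $V(q)\ge c\,\Phi(q/(2C_{1/2}))$, which is at least $c'\Phi(q)$ by Lemma 1. ∎

### A.4 Proof of Theorem 2

*Upper bound.* Apply Lemma 3, fix $i$, and condition on $\xi$. The stopping time is now a constant $t$. Put $\delta=\min\{1,t/\eta\}$ and drop the index $i$. We claim that
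$$\mathbb E\big|\mathbb E[X\mid\mathcal G_t]\big|^k\le C\psi^{\rm na}(\delta).\tag{4}$$
This is immediate if $\delta\in\{0,1\}$. Otherwise, put $T^2=\log(e/\delta)/\delta$.

If $|\theta|<T$ and $\delta\theta^2>1$, then $\delta\theta^2<\log(e/\delta)<\log(e\theta^2)$. Since $t=\eta\delta$, it follows that
$$e^{t\theta^2/2}\le\sqrt e\,\max\{1,|\theta|^\eta\}\qquad\text{for all }|\theta|<T.$$
Let $A=\int_{|\theta|<T}\theta\Lambda_\theta\,d\nu$. We have
$$\mathbb E_0(\Lambda_\theta-1)^2=e^{t\theta^2}-1\le t\theta^2e^{t\theta^2},\qquad |\mathbb E[X;|X|<T]|\le1/T.$$
By Minkowski's inequality and (B),
$$(\mathbb E_0A^2)^{1/2}\le\frac1T+\sqrt t\int_{|\theta|<T}\theta^2e^{t\theta^2/2}\,d\nu\le C\sqrt\delta.$$
The conditional mean of $X\mathbf 1\{|X|<T\}$ is $A/\bar\Lambda$. By (2), its second moment is $\mathbb E_0[A^2/\bar\Lambda]\le C\delta$. The remaining part of $X$ has $k$-th absolute moment $\mathbb E[|X|^k;|X|\ge T]$. This proves (4).

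The shares have expected total at most $(2+4K)q/\eta$. Lemma 1 now gives $V^{\rm na}(q)\le C\Phi^{\rm na}(q)$.

*Lower bound.* Put $\varepsilon=1/200$, and take shares of total at most $\varepsilon^2q/16$. Raise each share to at least $1/D$. This does not decrease any $\psi_i^{\rm na}$, and for $q\ge C$ the total remains at most $\varepsilon^2q/8$.

Draw independent $G_j\sim N(0,I_q)$. The $q$ queries return the vector $y=\sum_j\sqrt{\delta_j}X_jG_j$. Fix $i$, write $x=\sqrt{\delta_i}X_i$, and compute
$$z=\frac{G_i^\top y}{\|G_i\|^2}=x+\zeta,\qquad\hat s=\frac{\|y-zG_i\|}{\sqrt{q-1}\,\|G_i\|}.$$
Given $X$ and $G_i$, the vector $y-xG_i$ is centered normal with covariance $(\sum_{j\ne i}\delta_jX_j^2)I_q$. Hence $(\zeta,\hat s)$ is independent of $X_i$, and $\zeta/\hat s$ is a Student variable with $q-1$ degrees of freedom. Moreover,
$$\mathbb E\zeta^2=\mathbb E\hat s^2=\frac{\sum_{j\ne i}\delta_j}{q-2}\le\frac{\varepsilon^2}4.$$
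Thus $\mathbb P(|\zeta|\le\varepsilon,\ \hat s\le\varepsilon)\ge1/2$, and Lemma 2 gives
$$\mathbb E|m_i|^k\ge c\,\delta_i^{k/2}.\tag{5}$$

Put $\ell=\log(e/\delta_i)$, $h=\sqrt\ell/8$ and $n=2\lceil\ell\rceil\le4\ell$. Our assumption on $q$ ensures that $q-1\ge2n$, so
$$\mathbb E(\zeta/\hat s)^n=\prod_{j=1}^{n/2}\frac{(2j-1)(q-1)}{q-1-2j}\le(8\ell)^{n/2}.$$
It follows that
$$\mathbb E\big[|\zeta|^k;\ |\zeta|>h,\ \hat s\le\varepsilon\big]\le h^k(8\sqrt8\,\varepsilon)^n\le\ell e^{-4\ell}\le\delta_i^k.\tag{6}$$

The event $F=\{\hat s\le\varepsilon,\ |z|\ge\sqrt\ell/2\}$ is determined by the transcript. On $F$, bound $|\mathbb E[x\mid\mathcal F]|^k$ below by the tangent line of $|\cdot|^k$ at $z$. Taking expectations gives
$$\delta_i^{k/2}\,\mathbb E|m_i|^k\ge\mathbb E\big[\,|z|^k-k|z|^{k-1}|\zeta|\,;F\big].$$
If $|\zeta|\le h$, then $|\zeta|\le|z|/4$ on $F$, and the integrand is at least $|z|^k/2$. Otherwise it is at least $-|\zeta|^k$, by Young's inequality.

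When $|x|\ge\sqrt\ell$, $|\zeta|\le\varepsilon$ and $\hat s\le\varepsilon$, the event $F$ holds and $|z|\ge|x|/2$. By independence and (6),
$$\mathbb E|m_i|^k\ge\tfrac1{16}\mathbb E\big[|X_i|^k;\ \delta_iX_i^2\ge\ell\big]-\delta_i^{k/2}.$$
Together with (5), this gives $\mathbb E|m_i|^k\ge c\,\psi_i^{\rm na}(\delta_i)$. Lemma 1 yields $V^{\rm na}(q)\ge c\,\Phi^{\rm na}(q)$.

*Adaptivity gap.* Now put $\ell=\log(eD/q)$. Given shares of total at most $q$, define $\delta_i'=\min\{1,\ell(\delta_i+q/D)\}$. Then $\delta_i'\ge\delta_i$, and $\delta_iX_i^2\ge1$ implies $\delta_i'X_i^2\ge\log(e/\delta_i')$. Therefore
$$\Phi(q)\le\Phi^{\rm na}(2\ell q)\le(1+4\ell)\,\Phi^{\rm na}(q).$$
Theorem 1 completes the proof. ∎

### A.5 Proof of Corollary 1 and Table 1

Write $\psi(d)=d^{k/2}+U(d)$, and put $H=\sup_{\rho\le d\le1}U(d)/d$. Since $U$ is nondecreasing, $U(\delta_i)\le H(\delta_i+\rho)$ for every share. By concavity of $d^{k/2}$,
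$$\Phi(q)\le D\rho^{k/2}+2qH.$$
Equal shares give $\Phi(q)\ge D\rho^{k/2}$. Giving the share $d\in[\rho,1]$ to $\lfloor q/d\rfloor$ coordinates shows that $\Phi(q)\ge qH/2$. Hence
$$\Phi(q)/D\asymp\rho^{k/2}+\rho H.\tag{7}$$
Substituting $d=T^{-2}$ and applying Theorem 1 proves the formula.

If $\mathbb P(|X|>t)=O(t^{-2k})$, integration gives $U(d)=O(d^{k/2})$. Since $k\le2$, this implies $\rho H=O(\rho^{k/2})$.

Conversely, every rational $\rho\in(0,1]$ occurs for some admissible pair $(q,D)$. A uniform bound $V(q)/D=O(\rho^{k/2})$ thus gives $U(\rho)=O(\rho^{k/2})$ for rational $\rho$, and by monotonicity for all $\rho$. Then $\mathbb P(|X|\ge t)\le t^{-k}U(t^{-2})=O(t^{-2k})$.

The proof of (7) applies equally to $\Phi^{\rm na}$. In the first three rows of Table 1, $\mathbb E[X^2;|X|\ge T]$ has order $O(T^{-2})$, $T^{-2}\log(eT)$ and $T^{2-a}$, respectively. Substituting $T^2=1/d$ or $T^2=\log(e/d)/d$ gives the entries. The last row follows from $\mathbb E[|X|;|X|\ge T]\le1/T$. ∎

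### A.6 Proof of Theorem 3

*Upper bound.* We may assume that the procedure makes exactly $q$ orthonormal queries $u_n$. Let $P$ be the projection onto their span. Given $\chi$, the variables $u_n^\top Z$ are independent standard normals, and $\mathbb E[Z\mid\mathcal F,\chi]=PZ$. Hence $\mathbb E\|\mathbb E[Z\mid\mathcal F]\|^2\le q$.

Fix $i$. Let $Q_0$ and $Q_1$ be the laws of the transcript given $\chi_i=0$ and $\chi_i=1$. The chain rule and convexity of relative entropy give
$$\kappa_i:=\mathrm{KL}(Q_0\|Q_1)\le\frac{s^2}2\,\mathbb E[P_{ii}\mid\chi_i=0],\qquad\text{so}\qquad\frac1D\sum_i\kappa_i\le\frac{\beta}{2(1-\pi)}.$$
Put $\pi_i=\mathbb E[\chi_i\mid\mathcal F]$ and $\Lambda=dQ_1/dQ_0$. Then $\mathbb E\pi_i^2=\pi\,\mathbb E_{Q_1}\pi_i$. Since $\mathbb E_{Q_0}\log(1-\pi+\pi\Lambda)\le0$, Jensen's inequality gives
$$1-\mathbb E_{Q_1}\pi_i=\mathbb E_{Q_0}\frac{(1-\pi)\Lambda}{1-\pi+\pi\Lambda}\ge(1-\pi)e^{-\kappa_i}.$$
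Average over $i$, using convexity of the exponential. The triangle inequality then gives
$$\sqrt{V(q)}\le\sqrt q+\sqrt{D\pi s^2\Big(1-(1-\pi)e^{-\beta/(2(1-\pi))}\Big)}.$$
Since $q/(D\pi s^2)\le\beta s^{a-4}\to0$, the upper bound follows.

*Lower bound.* Fix $0<z<\beta/2$ and $\varepsilon\in(0,1)$. We run a sequential test on all coordinates at once.

**Step 1: the test.** Consider a random walk from $0$ with $N(-h/2,h)$ steps. Let $N$ be the first time at which it is at most $-z$, and put $p_j=\mathbb P(N\ge j)>0$.

The normal law has decreasing mean residual life. The expected overshoot is therefore at most $\mathbb E[G\mid G\ge0]\le h+2\sqrt h$, where $G\sim N(h/2,h)$. By Wald's identity, we can fix $h>0$ so small that
$$h\sum_{j\ge1}p_j=h\,\mathbb EN\le2z+2h+4\sqrt h<\beta.\tag{8}$$
A walk with $N(h/2,h)$ steps ever reaches $-z$ with probability at most $e^{-z}$, because the exponential of its negative is a martingale.

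**Step 2: pooled rounds.** Fix $J$, to be chosen below, and put $n_j=\lceil s^2/(hp_j)\rceil$ for $j\le J$. Arrange all but $o(D)$ coordinates in a grid $[n_1]\times\dots\times[n_J]\times[n_{J+1}]$, where $n_{J+1}\to\infty$ with $D$. Every coordinate starts active, with score $0$.

In round $j\le J$, draw fresh independent random signs $\omega_l$. On each grid line in direction $j$, query
$$y=\sum_{l\text{ active}}\omega_lg_l.$$
Each active coordinate $i$ on that line adds $h(\omega_iy/s-1/2)$ to its score. It becomes inactive if the score is at most $-z$. These rounds use at most $(D/s^2)\,h\sum_jp_j$ queries.

Before round $j$, the history of a coordinate depends only on the subgrid that shares its indices $j,\dots,J+1$. The coordinates on a line in direction $j$, together with their histories, are therefore i.i.d. For coordinate $i$, the noise
$$\sum_{l\ne i}\omega_i\omega_lg_l\mathbf 1\{l\text{ active}\}$$
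is thus a sum of $n_j-1$ i.i.d. symmetric terms. It is independent of $g_i$ and of the history of $i$.

We show by induction on $j$ that this noise, divided by $s$, converges in law to $N(0,1/h)$ as $s\to\infty$. By the claim for the earlier rounds, the pair $(g_l,\mathbf 1\{l\text{ active}\})$ converges in law to a standard normal and an independent Bernoulli$(p_j)$ variable. Since $\mathbb E|g_l|^a$ is bounded, $\mathbb E[g_l^2;l\text{ active}]\to p_j$. Lyapunov's central limit theorem and the choice of $n_j$ complete the induction.

It follows that the scores converge to the two walks of Step 1, according to whether $\chi_i=0$ or $\chi_i=1$. A coordinate survives all $J$ rounds with probability $p_{J+1}+o(1)$. A spike survives with probability at least $1-e^{-z}-o(1)$.

**Step 3: revealing the survivors.** Consider a line in direction $J+1$, and condition on its set of survivors. After multiplication by fresh signs, their values are i.i.d. and centered. Put $\eta=(a-2)/2$. By Step 2 and uniform integrability, their second and $(2+\eta)$-th absolute moments tend to those of $N(0,1)$.

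Standardize these values and apply Proposition 1 with all shares equal to $8/s^2$. For large $s$, the constant $C_\varepsilon$ does not depend on $J$. Every survivor with $|g_i|\ge s/2$ is revealed with conditional probability at least $1-\varepsilon$.

For fixed large $s$, the number of these lines does not grow with $D$. With probability tending to $1$ as $D\to\infty$, there are at most $2p_{J+1}D$ survivors. We skip this step if there are more. Its cost is then at most
$$16C_\varepsilon\,p_{J+1}D/s^2+o(D).$$
Since $p_{J+1}\to0$, inequality (8) lets us choose $J$ so that the total cost is at most $q$.

Each spike in the grid is revealed with probability at least $(1-e^{-z})(1-\varepsilon)-o(1)$. Also, $(g_i-\mathbb Eg_i)/s\to1$ in probability given $\chi_i=1$. Therefore
$$V(q)\ge\big((1-e^{-z})(1-\varepsilon)-o(1)\big)D\pi s^2.$$
Letting $z\uparrow\beta/2$ and $\varepsilon\downarrow0$ completes the proof. ∎
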